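\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Strong Duality Is Generically Equivalent to Exactness for Conic AC Optimal Power Flow in Multiphase Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter asks whether the strong duality of the conic branch flow model, known under closed-form conditions for single-phase radial networks, survives when the phases are modeled explicitly. It does not. For every radial network, and almost every linear cost and choice of limits, the dual has an optimal solution if and only if the relaxation is exact on all branches with two or more phases. Behind this is a rank law: the rank of the voltage matrix at the head of a feeder determines the rank at every node of the feeder. Hence the multiphase branches of a feeder are all exact or all inexact. A balanced two-node network that meets all the single-phase conditions shows that the failure occurs on an open set of data.
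\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onic} relaxations of AC optimal power flow (OPF) are often used through their duals, in pricing, decomposition, and robust or bilevel optimization. These uses need \emph{strong duality} in the sense of linear programming: the two optimal values agree \emph{and the dual attains its value}. We use the term in this sense throughout. Cao, Wang and Zeng \cite{cao18,cao22} obtain it from Slater's condition for single-phase radial networks. Their closed-form conditions C1--C3 \cite{cao18} do not involve the cost, and they apply whether or not the relaxation is exact.

The single-phase model stands in for a feeder that has three phases. It is therefore natural to ask which conditions play the role of C1--C3 in the multiphase branch flow relaxation of Gan and Low \cite{gan14}. We show that, for almost all data, the condition is exactness itself. In particular, any condition that ensures strong duality and is stable under small changes of cost and limits also solves the non-convex three-phase problem. The proof yields a rank law, which concerns the primal solutions alone and does not depend on how the dual is written.

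The closest earlier work is by Zhou, Chen and Low \cite{zhou19}. They prove exactness for a class of multiphase trees from a dual optimal matrix with invertible off-diagonal blocks. They infer the existence of multipliers from a point that meets all scalar limits strictly; Section~\ref{sec:ex} shows that this hypothesis alone is not enough. For the non-convex OPF, multipliers exist generically \cite{haus18}. Pataki \cite{pataki17} characterizes the semidefinite systems for which \emph{some} cost violates strong duality, whereas we determine \emph{which} instances do, up to a null set. We borrow two standard ideas, facial reduction \cite{dw17} and the dimension counts behind generic strict complementarity \cite{aho97,dil16}. To our knowledge, the equivalence and the rank law are new.

\section{Multiphase Conic AC Optimal Power Flow Model}
Let $(\mathcal N,\mathcal E)$ be a tree rooted at the substation $0$, and let $\mathcal N^+=\mathcal N\setminus\{0\}$. As in \cite{cao18}, $j$ denotes the parent of node $i$ and $k$ a child. Node $i$ and branch $(i,j)$ carry $m_i\ge1$ of the phases of node $j$, selected by the $0$--$1$ matrix $E_i\in\mathbb R^{m_i\times m_j}$. They are \emph{multiphase} if $m_i\ge2$. A child of node $0$ is a \emph{head}. Its subtree, with the branch to node $0$, is a \emph{feeder}.

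Given impedances $z_{ij}\in\mathbb C^{m_i\times m_i}$ and a substation phasor $V_0\in\mathbb C^{m_0}$, the relaxation \textbf{OPF-Cr} is
\begin{align}
\min\ &f=f_0(s)+\sum_{i\in\mathcal N^+}\big[\tr(D_iv_i)+\tr(N_{ij}\ell_{ij})\big]\label{obj}\\
\text{s.t. }&s_i=\diag S_{ij}-\!\sum_{k:k\to i}\!E_k^T\diag(S_{ki}-z_{ki}\ell_{ki}),\label{bal}\\
&v_i-E_iv_jE_i^T=S_{ij}z_{ij}^H+z_{ij}S_{ij}^H-z_{ij}\ell_{ij}z_{ij}^H,\label{ohm}\\
&X_{ij}=\begin{bmatrix}v_i&S_{ij}\\S_{ij}^H&\ell_{ij}\end{bmatrix}\succeq0,\qquad v_0=V_0V_0^H,\label{cone}\\
&\underline g_h+\delta_h\le g_h\le\overline g_h+\delta_h,\qquad h\in\cL.\label{lim}
\end{align}
Equation \eqref{bal} holds at all nodes, without its first term at node $0$. The quantities $g_h$ are the entries of $\re\,s_i$, $\im\,s_i$, $\diag v_i$ and $\diag\ell_{ij}$ for $i\in\mathcal N^+$. The vector $\delta$ shifts their limits. We allow $\underline g_h=\overline g_h$, as for a fixed load. The bound $\diag\ell_{ij}\ge0$ is implied by \eqref{cone}, whose multiplier can absorb its own, so we take the lower current limits to be negative.

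The Hermitian cost matrices $D_i,N_{ij}$ are collected in a vector $\theta\in\mathbb R^d$. Their off-diagonal entries price quantities such as voltage unbalance and neutral current.

\begin{remark}
A solution is \emph{exact on} $(i,j)$ if $\rank X_{ij}=1$. Imposing this on all branches gives the non-convex \textbf{OPF} \cite{gan14}. If every node has one phase, \eqref{cone} reads $v_i\ell_{ij}\ge|S_{ij}|^2$, and we recover the model of \cite{cao18} with a linear cost.
\end{remark}

\section{Necessary and Sufficient Condition for Strong Duality}
We work under the following assumptions.
\begin{description}
\item[A1.] The function $f_0$ is real-linear, and all limits are finite.
\item[A2.] The lower voltage limits in \eqref{lim} are positive, and $V_0$ has no zero entry.
\item[A3.] Every $z_{ij}$ is invertible.
\end{description}

\subsection{\textbf{OPF-Cr} Reformulation and Its Restriction}
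Let $\cV=\bigoplus_{i\in\mathcal N}\mathbb C^{m_i}$ be the space of voltage profiles. For $a\in\cV$ put
\[
b_i=E_ia_j,\qquad I_{ij}=z_{ij}^{-1}(a_i-b_i).
\]
Substituting $v_i=a_ia_i^H$, $S_{ij}=a_iI_{ij}^H$ and $\ell_{ij}=I_{ij}I_{ij}^H$ turns $f$ and $g_h$ into Hermitian forms $F$ and $G_h$ on $\cV$. We write $F[a]=a^HFa$, and similarly for other forms.

Under \eqref{ohm}, specifying $(v,S,\ell)$ amounts to specifying the principal blocks of a Hermitian matrix $W$ on the coordinates of $a_0$ and of each pair $(a_i,b_i)$. The latter block is congruent to $X_{ij}$. These blocks are glued along a tree, so they form a chordal pattern. For such a pattern, positive semidefinite (PSD) blocks have a PSD completion \cite{grone84}, and every PSD matrix supported on the pattern is a sum of PSD matrices supported on the blocks \cite{agler88}.

By the first fact, \textbf{OPF-Cr} minimizes $\langle F,W\rangle$ over $W\succeq0$ with $W_{00}=V_0V_0^H$ and with $g_h=\langle G_h,W\rangle$ obeying \eqref{lim}. Put
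\begin{align*}
H&=F+\textstyle\sum_h\lambda_hG_h,\\
\sigma(\lambda)&=\textstyle\sum_h\max\{\lambda_h(\underline g_h+\delta_h),\lambda_h(\overline g_h+\delta_h)\}.
\end{align*}
With a Hermitian multiplier $\Gamma$ for the substation voltage, the dual is
\[
\textbf{D}:\quad\sup\ V_0^H\Gamma V_0-\sigma(\lambda)\quad\text{s.t. } H-\Gamma\oplus0\succeq0 .
\]
The conic dual of \eqref{obj}--\eqref{lim}, after the multipliers of \eqref{bal}--\eqref{ohm} are eliminated, asks instead that $H-\Gamma\oplus0$ be a sum of PSD forms in the pairs $(a_i,b_i)$. By the second fact, the only difference is a PSD form in $a_0$, which can be moved into $\Gamma$ without lowering the objective. So the two duals have the same value and are solvable together.

Every feasible $W$ has its range in the subspace
\[
\cV_0=\{a\in\cV:\ a_0=\alpha(a)V_0\ \text{for some }\alpha(a)\in\mathbb C\}.
\]
Restricting to $\cV_0$ is one step of facial reduction. It gives the auxiliary dual
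\[
\textbf{D}_0:\quad\sup\ \gamma-\sigma(\lambda)\quad\text{s.t. } Z:=H|_{\cV_0}-\gamma|\alpha|^2\succeq0 .
\]
Split $H$ into blocks according to node $0$ and $\mathcal N^+$. For a feasible point of $\textbf{D}_0$, define
\[
\cK=\ker Z,\qquad \cU=\cK\cap\ker\alpha=\ker H_{++}.
\]
We call an instance \emph{interior} if it stays feasible under all small changes of $\delta$. The first lemma collects standard convexity arguments.

\begin{lem}\label{lem:basic}
Let \textbf{OPF-Cr} be feasible, with optimal value $f^*$.
\begin{enumerate}
\item[(a)] Both \textbf{D} and $\textbf{D}_0$ have value $f^*$.
\item[(b)] \textbf{D} is solvable if and only if some optimal solution of $\textbf{D}_0$ satisfies
\begin{equation}\label{crit}
H_{0+}u=0\qquad\text{for all }u\in\cU .
\end{equation}
\item[(c)] For an interior instance, $\textbf{D}_0$ has compact superlevel sets and is therefore solvable.
\item[(d)] The instance is interior if all injection intervals contain $0$, all voltage intervals contain the no-load value $|V_0^\phi|^2$ in their interior, and all upper current limits are positive.
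\end{enumerate}
\end{lem}

\begin{proof}
(a) The optimal value $\nu(\delta)$ is convex in $\delta$. It is lower semicontinuous because the voltage limits bound $W$. So it equals its biconjugate, that is,
\[
f^*=\sup_\lambda\big[\inf\{H[a]:a_0=V_0\}-\sigma(\lambda)\big].
\]
By homogeneity and continuity, the inner infimum, when finite, is the largest $\gamma$ with $Z\succeq0$. Hence $\textbf{D}_0$ has value $f^*$.

A feasible $(\lambda,\Gamma)$ of \textbf{D} gives the feasible point $(\lambda,V_0^H\Gamma V_0)$ of $\textbf{D}_0$, with the same objective. Conversely, let $(\lambda,\gamma)$ be feasible in $\textbf{D}_0$, and add $\epsilon>0$ to the multipliers of all voltage limits. This changes $\sigma$ by $O(\epsilon)$, and
\begin{equation}\label{schur}
\Gamma_\epsilon=H_{00}-H_{0+}(H_{++}+\epsilon\,\mathrm{Id})^{-1}H_{+0}
\end{equation}
is then feasible in \textbf{D}, with $V_0^H\Gamma_\epsilon V_0\ge\gamma$.

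(b) If $H-\Gamma\oplus0\succeq0$, each $u\in\cU$ is a null vector of this matrix, which gives \eqref{crit}. If \eqref{crit} holds, use \eqref{schur} with $\epsilon=0$ and the pseudoinverse.

(c) Let $(\lambda,\gamma)$ be feasible with objective at least $t$. Weak duality at $\delta+\delta'$ gives $t-\lambda^T\delta'\le\nu(\delta+\delta')$. The right side is bounded for $\delta'$ in a small ball. This bounds $\lambda$, and then $\gamma$.

(d) Nodal current injections $J$ determine a profile $a$ with $a_0=V_0$, and $s_i=\diag(a_iJ_i^H)$. The derivative of $J\mapsto s$ at $0$ is $J\mapsto(V_0^\phi\bar J_i^\phi)_{i,\phi}$, which is invertible. By the inverse function theorem, every small $s$ is realized by a power flow near the no-load state. The neighborhood can be chosen uniformly for nearby $z$ and $V_0$.
\end{proof}

\begin{remark}
In the setting of \cite{cao18}, each of C1--C3 implies the hypothesis of (d). With one phase, $\cV_0=\cV$ and $\textbf{D}=\textbf{D}_0$, so strong duality follows. With more phases, the same hypothesis still makes $\textbf{D}_0$ solvable, but \textbf{D} also needs \eqref{crit}. By (a), only attainment is ever at stake. We do not attribute the single-phase numerical gaps reported in \cite{cao18} to the mechanism studied here.
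\end{remark}

\subsection{Optimal Multipliers for Generic Data}
Fix the network, $V_0$, $f_0$, $\underline g$ and $\overline g$. A statement holds for \emph{generic} data if it holds for all $(\theta,\delta)$ outside a semialgebraic set of lower dimension. Such a set is nowhere dense and has measure zero.

We use the following facts on semialgebraic sets \cite{bcr98}. They have finite partitions into semialgebraic $C^1$ manifolds, compatible with any finitely many semialgebraic subsets. Semialgebraic maps do not raise dimension. The dimension of a family is at most that of its base plus that of its largest fiber.

For $\cA\subset\cL$, consider the triples $\pi=(\theta,\lambda,\gamma)$ with $\lambda$ supported on $\cA$. They form a space of dimension $d+|\cA|+1$, on which $H$ and $Z$ are affine. Write $\dot Z$ for the derivative of $Z$ in a direction $\dot\pi$. Let $R_\pi$ be the linear map that sends $\dot\pi$ to the restriction of the form $\dot Z$ to $\cK(\pi)$.

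Partition $\{\pi:Z\succeq0\}$ into finitely many semialgebraic $C^1$ manifolds, called \emph{strata}, on each of which the following are constant:
\begin{itemize}
\item $\dim\cK$ and $\rank R_\pi$;
\item the dimensions of the images of $\cK$ under the maps $\alpha$, $a\mapsto a_i$ and $a\mapsto b_i$;
\item the truth value of \eqref{crit}.
\end{itemize}
Along a $C^1$ curve in a stratum, $\cK$ and its intersections with the kernels of these maps are $C^1$ families of subspaces. For a $C^1$ curve $a(t)\in\cK(t)$ we have
\begin{equation}\label{diff}
Z\dot a+\dot Za=0 .
\end{equation}
Pairing \eqref{diff} with vectors of $\cK$ shows that the tangent space of the stratum lies in $\ker R_\pi$. We call the stratum \emph{full} if the two spaces are equal. Their dimensions are constant, so this does not depend on the point.

\begin{lem}\label{lem:gen}
For generic data, a feasible instance is interior and has the following property. Let $W$ be optimal, with set of active limits $\cA$, and let $(\lambda,\gamma)$ be optimal in $\textbf{D}_0$. Then $\pi=(\theta,\lambda,\gamma)$ lies in a full stratum for $\cA$. Moreover, some optimal $W'$ has range exactly $\cK$ and the same $(v,\ell)$ as $W$.
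\end{lem}

\begin{proof}
The feasible shifts $\delta$ form a convex semialgebraic set, whose boundary has lower dimension. This gives the first claim.

Fix $\cA$ and a stratum $\Sigma$ on which $\alpha(\cK)\ne0$. For $\pi\in\Sigma$, let $O(\pi)$ be the convex set of values $o=(v,\ell,g_\cA)$ taken by the matrices $W\succeq0$ with range in $\cK$ and $\langle|\alpha|^2,W\rangle=1$. On Hermitian matrices with range in $\cK$, the map $W\mapsto(o,-\langle|\alpha|^2,W\rangle)$ is the adjoint of $R_\pi$. Therefore
\begin{align*}
\dim O(\pi)&=\rank R_\pi-1,\\
\dim\Sigma&\le d+|\cA|+1-\rank R_\pi,
\end{align*}
with equality in the second line only if $\Sigma$ is full. Call $(\pi,o)$ \emph{bad} if $\Sigma$ is not full or $o$ is outside the relative interior of $O(\pi)$. The bad pairs form a semialgebraic set of dimension at most $d+|\cA|-1$.

For an optimal pair, complementary slackness says that $\lambda$ is supported on $\cA$ and that $W$ has range in $\cK$. So $W$ gives a point $o\in O(\pi)$. For $h\in\cA$, the shift $\delta_h$ equals $g_h-\underline g_h$ or $g_h-\overline g_h$. Thus $(\theta,\delta_\cA)$ is the image of $(\pi,o)$ under one of finitely many affine maps. The data that admit a bad optimal pair therefore have dimension at most $d+|\cL|-1$. We discard them for all $\cA$ and $\Sigma$.

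For the remaining data, $\Sigma$ is full and $o$ is in the relative interior of $O(\pi)$. Hence $o$ is also the value of some $W''$ with range exactly $\cK$. For small $\epsilon>0$, the matrix $W'=(1-\epsilon)W+\epsilon W''$ still meets the inactive limits. It satisfies complementary slackness, so it is optimal.
\end{proof}

On a full stratum, every change of cost that vanishes on $\cK$ is a tangent direction. We now apply changes supported on a single branch. This is the main step.

\begin{lem}\label{lem:key}
Let $\pi$ lie in a full stratum, and let $(i,j)$ be a branch.
\begin{enumerate}
\item[(a)] Let $c$ be the map $a\mapsto a_i$ or, if $j\ne0$, the map $a\mapsto b_i$. Suppose $c(\cK)\ne\mathbb C^{m_i}$. Then every $u\in\cK$ with $c(u)=0$ has $u_i=0$ and $E_iu_j=0$. If $c$ is the second map, then also $u_j=0$.
\item[(b)] Suppose $j=0$, $m_i\ge2$, and \eqref{crit} holds. Then $u_i=0$ for all $u\in\cU$.
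\end{enumerate}
\end{lem}

\begin{proof}
By A3, varying $\theta$ and $\gamma$ lets $\dot Z$ be any Hermitian form in the voltage of one node, or in $a_i-b_i$. For node $0$ this uses the fact that forms in $a_0$ are multiples of $|\alpha|^2$ on $\cV_0$. Taking differences, we also get $2\re(b_i^HBa_i)$ for every Hermitian $B$. Call sums of these forms \emph{available}.

Let $\chi(a)=e^Ha$, with $0\ne e\in\cV_0$, vanish on $\cK$. Let $\psi$ be a linear functional for which $\dot Z=2\re(\bar\chi\psi)$ is available. This form vanishes on $\cK$, so by fullness its direction is the velocity of a curve in the stratum. For any $C^1$ curve $a(t)\in\cK(t)$ along it, \eqref{diff} gives at $t=0$
\begin{equation}\label{dev}
Z\dot a=-\psi(a)\,e,\qquad \chi(\dot a)=-\kappa\,\psi(a).
\end{equation}
Here $\kappa=e^HZ^\dagger e>0$, because $Z\succeq0$ and $e\perp\ker Z$.

(a) Let $c'$ be the other one of the maps $a\mapsto a_i$ and $a\mapsto b_i$. Take any $\eta\ne0$ orthogonal to $c(\cK)$, and put $\chi=\eta^Hc$. This functional is nonzero on $\cV_0$. Along any curve in the stratum, $u$ extends to $u(t)\in\cK(t)$ with $c(u(t))=0$. Then $\chi(\dot u)=0$, so \eqref{dev} gives $\psi(u)=0$ whenever $2\re(\bar\chi\psi)$ is available.

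If $c$ is the second map, $\psi$ may be any functional of $a_j$, so $u_j=0$. In both cases we may take $\psi=\eta^Hc'$, which corresponds to $B=\eta\eta^H$. As $\eta$ was arbitrary,
\begin{equation}\label{incl}
c'(\cK\cap\ker c)\subset c(\cK).
\end{equation}
The same argument gives \eqref{incl} at every point of the stratum.

We now differentiate \eqref{incl}. Put $\xi=c'(u)$, and follow the curve belonging to $\psi=\xi^Hc$. By \eqref{incl} and the constancy of ranks, there is a $C^1$ curve $a(t)\in\cK(t)$ with $c(a(t))=c'(u(t))$. Since $\psi(u)=0$, the first equation in \eqref{dev} gives $\dot u\in\cK$. Also $c(\dot u)=0$, so $c'(\dot u)\in c(\cK)$ by \eqref{incl}. Therefore
\[
0=\eta^Hc'(\dot u)=\chi(\dot a)=-\kappa\,\xi^Hc(a)=-\kappa\|\xi\|^2 .
\]
Hence $c'(u)=0$.

(b) Put $w=E_iV_0\neq0$, so that $b_i=\alpha w$ on $\cV_0$. Since $m_i\ge2$, there is $\eta\ne0$ orthogonal to $w$. Consider the change of cost
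\[
\dot F[a]=|\eta^Ha_i|^2-|\eta^H(a_i-b_i)|^2 .
\]
It vanishes on $\cV_0$. So $\dot Z=0$, and the direction is tangent to the stratum. Extend $u\in\cU$ to $u(t)\in\cU(t)$ along a corresponding curve. By \eqref{diff}, $\dot u\in\cU$, and hence $H_{0+}\dot u=0$. Condition \eqref{crit} holds along the curve, and differentiating it gives
\[
0=\dot H_{0+}u=E_i^T\eta\,\eta^Hu_i .
\]
This holds for every $\eta\perp w$. Thus $u_i\in\mathbb Cw$ for all $u\in\cU$, at every point of the stratum.

Fix one such $\eta$. As $\eta^Ha_i$ vanishes on $\cK\cap\ker\alpha$, there is $\beta\in\mathbb C$ for which $\chi=\eta^Ha_i-\beta\alpha$ vanishes on $\cK$. Put $\psi=\zeta w^Ha_i$, where $\zeta=\beta$ if $\beta\ne0$ and $\zeta=1$ otherwise. Then $2\re(\bar\chi\psi)$ is a form in $a_i$ minus $2|\beta|^2\re(b_i^Ha_i)$, so it is available. Along its curve, $u(t)\in\cU(t)$ satisfies $\chi(u(t))=0$ by the previous paragraph. Now \eqref{dev} gives $w^Hu_i=0$. Together with $u_i\in\mathbb Cw$, this gives $u_i=0$.
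\end{proof}

\subsection{Strong Duality and Exactness of \textbf{OPF-Cr}}
Lemmas~\ref{lem:basic}--\ref{lem:key} lead to the main result.

\begin{thm}\label{thm:main}
Fix any radial network, and let the data be generic and feasible. Then every optimal solution of \textbf{OPF-Cr} obeys the rank law
\begin{align}
\rank v_i&=\min\{m_i,\rank X_{ij}\},&&(i,j)\in\mathcal E,\label{law1}\\
\rank v_i&=\min\{m_i,\rank v_j\},&&(i,j)\in\mathcal E,\ j\ne0.\label{law2}
\end{align}
Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] \textbf{OPF-Cr} has strong duality.
\item[(ii)] Every optimal solution is exact on every multiphase branch.
\item[(iii)] For some optimal solution, each feeder with a multiphase head contains a multiphase node $i$ with $\rank v_i=1$.
\end{enumerate}
If all branches are multiphase, strong duality thus holds if and only if \textbf{OPF} and \textbf{OPF-Cr} have the same optimal value.
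\end{thm}

\begin{proof}
By Lemmas~\ref{lem:basic}(c) and~\ref{lem:gen}, $\textbf{D}_0$ is solvable. Take any optimal $W$ and any optimal $(\lambda,\gamma)$. Let $r_i$ be the dimension of the image of $\cK$ under $a\mapsto a_i$. By Lemma~\ref{lem:gen}, $\rank v_i=r_i$. In particular, $r_i$ depends on neither choice. By A2, $r_i\ge1$.

If $r_i=m_i$, then \eqref{law1} is clear. If $r_i<m_i$, Lemma~\ref{lem:key}(a) shows that $a_i$ determines $b_i$ on $\cK$. Then $\rank X_{ij}\le r_i$, and \eqref{law1} follows.

Let $j\ne0$, and suppose that one of the maps $a_i,b_i$ is not onto $\mathbb C^{m_i}$ on $\cK$. By Lemma~\ref{lem:key}(a), its kernel in $\cK$ lies in the kernel of the other, so the other is not onto either. Applying the lemma to both, the maps $a_i,b_i,a_j$ have the same kernel in $\cK$. Hence $r_i=r_j$ whenever $r_i<m_i$ or $r_j<m_i$. This is \eqref{law2}. Since $m_i$ does not increase down the tree, we obtain
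\begin{equation}\label{head}
r_i=\min\{m_i,r_{i^\circ}\},
\end{equation}
where $i^\circ$ is the head of the feeder containing $i$.

(i)$\Rightarrow$(ii). By Lemma~\ref{lem:basic}(b), we can choose $(\lambda,\gamma)$ satisfying \eqref{crit}. As $\cU$ has codimension one in $\cK$, Lemma~\ref{lem:key}(b) gives $r_i=1$ at every multiphase head. Now apply \eqref{head} and \eqref{law1}.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). We verify \eqref{crit}. The matrix $H_{++}$ is block diagonal over the feeders. So we may assume that $u\in\cU$ is supported on one feeder, with head $i$, and then $H_{0+}u=H_{0i}u_i$.

If $m_i\ge2$, then $r_i=1$ by \eqref{head}. By Lemma~\ref{lem:key}(a), the kernel of $a\mapsto a_i$ in $\cK$ lies in $\cU$. Both have codimension one, so they are equal and $u_i=0$.

If $m_i=1$, the vector $H_{0i}u_i$ is supported on a single phase. It is orthogonal to $V_0$ because $u\in\ker Z$. By A2, it vanishes.
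\end{proof}

Theorem~\ref{thm:main} also has a consequence for non-generic data, such as a cost on active power alone.

\begin{cor}\label{cor}
Suppose that all instances in a neighborhood of $(\theta,\delta)$ are feasible and have strong duality. Then the instance $(\theta,\delta)$ has an optimal solution that is exact on all multiphase branches.
\end{cor}

\begin{proof}
Approach $(\theta,\delta)$ by generic data. Their optimal solutions are bounded and are exact on the multiphase branches. The optimal value is continuous at an interior instance, so any limit point of these solutions is optimal. Ranks cannot increase in the limit.
\end{proof}

In applications the dual variables are often bounded by a large constant. The next theorem measures what is lost.

\begin{thm}\label{thm:rate}
Let the data be generic and feasible, and suppose that the equivalent statements of Theorem~\ref{thm:main} fail. Let $f_M$ be the value of \textbf{D} under the additional bound $\|\Gamma\|\le M$ on the spectral norm. Then $f^*-f_M=\Theta(1/M)$ as $M\to\infty$.
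\end{thm}

\begin{proof}
Apply \eqref{schur} to an optimal solution of $\textbf{D}_0$. The loss is $O(\epsilon)$ and $\|\Gamma_\epsilon\|=O(1/\epsilon)$. This gives the upper bound.

By Lemma~\ref{lem:gen}, the kernel $\cK$ of any optimal multiplier is the range of an optimal $W'$. By complementary slackness, all optimal multipliers therefore share the same $\cK$ and $\cU$. Fix these, and choose $\rho>0$ with $W'\succeq\rho\,uu^H$ for all unit vectors $u\in\cU$.

Let $(\lambda,\Gamma)$ be feasible in \textbf{D}, with objective $f^*-\Delta$. For unit $u\in\cU$,
\[
\Delta\ge\langle H-\Gamma\oplus0,W'\rangle\ge\rho H[u].
\]
The Cauchy--Schwarz inequality for the PSD matrix $H-\Gamma\oplus0$ gives
\begin{equation}\label{cs}
\|H_{0+}u\|^2\le\|H_{00}-\Gamma\|\,H[u].
\end{equation}
By Lemma~\ref{lem:basic}(b), the norm of $H_{0+}|_{\cU}$ is positive on the optimal set of $\textbf{D}_0$. By Lemma~\ref{lem:basic}(c), this norm stays bounded away from zero, and $H_{00}$ stays bounded, once $\Delta$ is small. Hence $\Delta\,(M+O(1))$ is bounded below by a positive constant.
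\end{proof}

\begin{remark}\label{rmk:coupling}
Genericity includes the off-diagonal entries of $\theta$, and it cannot simply be dropped. With diagonal impedances and per-phase costs, the problem splits into single-phase problems, where strong duality does not require exactness.

For a given instance, the invertible-block argument of \cite{zhou19} can replace genericity in the step (i)$\Rightarrow$(ii). Let $(\lambda,\Gamma)$ solve \textbf{D}, and suppose that every cross term $2\re(b_i^HB_{ij}a_i)$ of $H$ has $B_{ij}$ invertible. If $u\in\cU$ and $u_j=0$, then $H[u]=0$ splits into two nonnegative parts, from the subtree of $i$ and from the rest. So the restriction of $u$ to that subtree is a null vector of $H-\Gamma\oplus0$, and block row $j$ gives $u_i=0$. By induction from node $0$, we get $\cU=0$. Thus every optimal $W$ has rank one.
\end{remark}

\section{Verification on a Balanced Feeder}\label{sec:ex}
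We show that the failure occurs in an ordinary load curtailment problem and persists under all small perturbations. All figures below are exact; no solver is used.

Take one three-phase branch $(1,0)$ and $V_0=(1,\omega^2,\omega)^T$, where $\omega=e^{2\pi\ii/3}$. The impedance matrix $z$ has the eigenvalue $z^{(0)}=0.15(1+\ii)$ on $\mathbf 1=(1,1,1)^T$ and the eigenvalue $z^{(1)}=0.05(1+\ii)$ on $\mathbf 1^\perp$. Write $s_i=p_i+\ii q_i$. On each phase, the limits are
\begin{gather*}
-2\le p_1\le0,\qquad-1\le q_1\le0,\\
0.925\le v_1\le1.075,\qquad\ell_{10}\le9 .
\end{gather*}
Energy costs $6$ and served load is worth $19$, so that $f=\sum_\phi(6p_0^\phi+19p_1^\phi)$.

\emph{1) The single-phase equivalent.} With impedance $z^{(1)}$, it satisfies all of C1--C3 and has strong duality. It is also exact. Indeed, if its cone constraint were slack, lowering $\ell_{10}$ at fixed $s_1$ would reduce the cost and raise $v_1$, which stays at most $1$.

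\emph{2) An optimal pair.} Let $x$ be the profile with $x_0=V_0$ and branch current $(-1.5+0.5\ii)V_0$, so that $x_1=(0.9-0.05\ii)V_0$. Let $u$ be the profile with $u_0=0$ and branch current $\mathbf 1$. On each phase, $W=xx^H+2.5\,uu^H$ gives
\[
s_1=-1,\quad p_0=1.5,\quad v_1=0.925,\quad\ell_{10}=5 .
\]
So $W$ is feasible, with $f=-30$. The relaxation holds up the voltage by a fictitious zero-sequence current.

Put the multiplier $11$ on each $q_1^\phi$ and $-100$ on each diagonal entry of $v_1$. Then $\sigma=-277.5$. In orthonormal symmetrical components, $H$ is the sum over the three sequences of
\[
-100|e|^2+\re(Ge\bar I)+C|I|^2 .
\]
Here $e$ and $I$ are the components of $a_0$ and of the branch current. For sequence impedance $\hat z$,
\[
G=13-11\ii-200\bar{\hat z},\quad C=19\,\re\,\hat z+11\,\im\,\hat z-100|\hat z|^2 .
\]
Table~\ref{tab} lists the values.

\begin{table}[h]
\centering
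\caption{Coefficients of the Lagrangian Form}\label{tab}
\begin{tabular}{lccc}
\toprule
Sequence&$G$&$C$&$G\hat z-2C$\\
\midrule
Positive, negative&$3-\ii$&$1$&$-1.8+0.1\ii$\\
Zero&$-17+19\ii$&$0$&$-5.4+0.3\ii$\\
\bottomrule
\end{tabular}
\end{table}

On $\cV_0$, we have $e=\sqrt3\,\alpha$ in the positive sequence and $e=0$ in the others. Completing the square shows that $\gamma=-307.5$ is feasible in $\textbf{D}_0$, with $\cK=\mathrm{span}\{x,u\}$. Since $\gamma-\sigma=-30$, the pair is optimal.

\emph{3) The dual has no solution.} Any other optimal multiplier of $\textbf{D}_0$ differs from ours by real diagonal matrices $\Lambda$ and $\Omega$, on the active reactive and voltage limits respectively. Both $x$ and $u$ lie in its kernel. Differentiating the difference of the two forms with respect to the conjugate current gives
\[
(\Lambda a_1-z^H\Lambda I_{10})/(2\ii)+z^H\Omega a_1=0\quad\text{for }a=x,\,u .
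\]
At $a=u$, the component in $\mathbf 1^\perp$ reads
\[
(0.1-0.05\ii)(\Lambda\mathbf 1)_\perp+0.015\,(\Omega\mathbf 1)_\perp=0 .
\]
Both vectors are real, so both vanish, and $\Lambda$ and $\Omega$ are scalars. At $a=x$ we then get
\[
(-0.075-0.475\ii)\Lambda+(0.0425-0.0475\ii)\Omega=0,
\]
so $\Lambda=\Omega=0$. The optimal multiplier is thus unique. It violates \eqref{crit}, because $\|H_{0+}u\|^2=\frac34|-17+19\ii|^2=487.5$. By Lemma~\ref{lem:basic}(b), strong duality fails. Near-optimal multipliers $\lambda$ converge to ours, so $\Delta\ge2.5H[u]$ and \eqref{cs} give
\[
f^*-f_M\ge(1218.75-o(1))/M .
\]

\emph{4) The failure is robust.} First, no optimal solution has rank one. Such a solution would come from a profile $x+\beta u$, with all three squared voltages equal to $0.925$ by complementary slackness. Their equality forces $\beta=0$, but $|x_1^\phi|^2=0.8125$.

Now suppose that instances with strong duality converge to ours, with $z$, $V_0$, the cost and the limits all allowed to vary. By the proofs of Lemma~\ref{lem:basic}(c) and (d), their optimal $(W,\lambda,\gamma)$ are bounded. Every limit point is optimal for our instance, so $\lambda$ converges to the multiplier above. For that multiplier, $B_{10}$ has the singular values $|G\hat z-2C|/(2|\hat z|^2)$, which are nonzero by Table~\ref{tab}. By Remark~\ref{rmk:coupling}, the matrices $W$ eventually have rank one. So does any limit point, which is a contradiction.

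Strong duality therefore fails on a whole neighborhood of an instance that satisfies C1--C3 on every phase. Methods that dualize the multiphase relaxation without knowing it to be exact should use $\textbf{D}_0$, which is solvable for every interior instance.

\end{document}
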